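# Balancing weights under measurement error: a short proof of the bias and consistency theorem

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theoretical result of Rubinstein, Haviland and Choi (2023). When gaussian covariates are observed with noise, stable balancing weights have the same bias as least squares, and balancing regression-calibrated covariates restores consistency. Our proof starts from the observation that calibration only moves the balance target. A single optimality inequality, summed in three ways, then bounds both the size of the weights and their sensitivity to the target. The argument needs no subsample construction and no uniform convergence, and it allows the estimated covariance matrices to depend on the data in any way.

## 1. Introduction

We study the Stable Balancing Weights (SBW) of Zubizarreta (2015) when the covariates are measured with error. Rubinstein, Haviland and Choi (2023), hereafter RHC, met this problem in an analysis of Medicaid expansion. They proposed balancing an estimate of the conditional mean of the true covariates given the noisy ones. Their justification is a theorem in four parts, Propositions 1–4 of arXiv:2105.02381, whose numbering we follow. Unadjusted SBW has the bias of ordinary least squares (OLS). With the calibration known, the adjusted estimator is unbiased, and its variance is $O(1/n)$. With the calibration estimated, it is consistent.

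RHC's argument is the only earlier proof of this theorem that we know. Among related results, Zhao and Percival (2017) show that entropy balancing weights exist with high probability and have vanishing norm. Wang and Zubizarreta (2020) analyze a class containing SBW through its dual, using empirical process methods. Both assume exact covariates. Wen and Yan (2024) allow measurement error, but study different corrections, for entropy balancing and covariate balancing propensity scores.

The difficulty in RHC's theorem is the sign constraint, which leaves the weights without a closed form. To bound the variance, RHC divide the sample into blocks, solve a balancing problem in each, discard the infeasible blocks and average the rest. To prove consistency, they split the error into three terms, and invoke uniform convergence for one and a second block argument for another.

Our contribution is to replace both arguments with one deterministic proposition, whose proof takes a few lines. Its first bound gives the variance rate. Its second bound and the Cauchy–Schwarz inequality give consistency.

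Several ingredients are borrowed. The gaussian error decomposition is the basis of regression calibration (see, e.g., Gleser (1992), Carroll et al. (2006)), and RHC use it too. Writing OLS as a weighting estimator is standard (see, e.g., Chattopadhyay and Zubizarreta (2023)), as is the dual description of balancing weights. Obtaining feasibility from sample points on all sides of the target follows Owen (1990) and Zhao and Percival (2017, Appendix A), and our count of such points is a lower bound on the depth of Tukey (1975). Adding two optimality inequalities is the usual stability argument for variational inequalities (see, e.g., Kinderlehrer and Stampacchia (1980)). What we add is that the count giving feasibility also bounds every Lagrange multiplier of the balance and normalization constraints, and that this bound suffices for the theorem.

Section 2 gives the model, Section 3 the estimators and Section 4 the theorem. Section 5 compares the two proofs, and Section 6 concludes. The whole proof is in Appendix A. Appendix B contains side results that the proof does not use.

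## 2. Problem and Data

We work in the model of RHC's Appendix A.1. The treated units $i=1,\dots,n$ satisfy

$$
X_i\sim N(\upsilon,\Sigma_X),\qquad \nu_i\sim N(0,\Sigma_\nu),\qquad W_i=X_i+\nu_i,\qquad Y_i=\alpha+X_i^\top\beta,
$$

where all the $X_i,\nu_i\in\mathbb R^q$ are independent. We observe $(W_i,Y_i)$.

The mean covariate vector $\bar X_0$ of the $n_0$ control units is nonrandom, and may vary with $n$ within a bounded set. We observe its noisy version $\bar W_0$, which has expectation $\bar X_0$ and is independent of the treated data. The estimand is the mean outcome the controls would have had under treatment,

$$
\psi_0^1=\alpha+\bar X_0^\top\beta .
$$

We make explicit two conditions that are tacit in RHC. The matrix $\Sigma_X$ is positive definite; Remark 2 covers the singular case, where the consistency claim can fail. For consistency we also let $n_0\to\infty$, so that $\bar W_0-\bar X_0\to^p0$, as RHC do when they apply the law of large numbers to $\bar W_0$.

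## 3. Methods

We first fix notation, and then express all three SBW estimators through one optimization problem.

### 3.1 Notation

Let $Y=(Y_1,\dots,Y_n)^\top$, let $\bar W_1$ be the mean of the $W_i$, and let $\mathcal W=(W_1,\dots,W_n,\bar W_0)$. Norms without a subscript are Euclidean. Define

$$
\Sigma_W=\Sigma_X+\Sigma_\nu,\qquad \kappa=\Sigma_W^{-1}\Sigma_X,\qquad \tau^2=\beta^\top(\Sigma_X-\Sigma_X\Sigma_W^{-1}\Sigma_X)\beta .
$$

Given estimates $\hat\Sigma_X$ and $\hat\Sigma_\nu$, put $\hat\kappa=(\hat\Sigma_X+\hat\Sigma_\nu)^{-1}\hat\Sigma_X$. The true and estimated calibration maps are

$$
f(w)=\upsilon+\kappa^\top(w-\upsilon),\qquad \hat f(w)=\bar W_1+\hat\kappa^\top(w-\bar W_1).
$$

### 3.2 Estimation

For a target $t\in\mathbb R^q$, let $\gamma(t)$ be the exactly balancing SBW weights, which solve

$$
\min_\gamma\ \|\gamma\|^2\quad\text{subject to}\quad \gamma\ge0,\quad \sum_i\gamma_i=1,\quad \sum_i\gamma_i(W_i-t)=0. \tag{1}
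$$

The unadjusted estimator balances the $W_i$ to $\bar W_0$. The ideal estimator instead balances the $f(W_i)$ to $\bar X_0$, and the adjusted estimator balances the $\hat f(W_i)$ to $\bar W_0$. Weighted averages commute with affine maps, so all three are instances of (1):

$$
\hat\psi^{\rm sbw}=\gamma(\bar W_0)^\top Y,\qquad \hat\psi^{\rm ideal}=\gamma(t^*)^\top Y,\qquad \hat\psi^{\rm adj}=\gamma(\hat t)^\top Y,
$$

where

$$
t^*=f^{-1}(\bar X_0)=\upsilon+\kappa^{-\top}(\bar X_0-\upsilon),\qquad
\hat t=\hat f^{-1}(\bar W_0)=\bar W_1+\hat\kappa^{-\top}(\bar W_0-\bar W_1). \tag{2}
$$

If $\hat\kappa$ is undefined or singular, $\hat\psi^{\rm adj}$ may take any value.

The OLS prediction at $\bar W_0$ is $\hat\psi^{\rm ols}=\lambda(\bar W_0)^\top Y$, where

$$
\lambda_i(t)=\frac1n+(W_i-\bar W_1)^\top S^{-1}(t-\bar W_1),\qquad S=\sum_i(W_i-\bar W_1)(W_i-\bar W_1)^\top .
$$

These weights satisfy the equality constraints in (1), but may be negative.

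Problem (1) is infeasible with positive probability, and RHC leave the estimators undefined in that case. So that unconditional moments make sense, we then drop the sign constraint and set $\gamma(t)=\lambda(t)$. We take $n\ge q+2$, so that the OLS estimator has a mean.

## 4. Results

Parts (a)–(d) of Theorem 1 are RHC's Propositions 1–4, in order. Their Proposition 1 also records a classical fact about OLS with non-gaussian covariates, which we prove in Remark 1.

**Theorem 1.** *Under the model of Section 2:*

*(a) The estimators $\hat\psi^{\rm sbw}$ and $\hat\psi^{\rm ols}$ have the same conditional mean given $\mathcal W$, and both have bias $(\bar X_0-\upsilon)^\top(\kappa-I_q)\beta$.*

*(b) The estimator $\hat\psi^{\rm ideal}$ is unbiased for $\psi_0^1$, both given $\mathcal W$ and unconditionally.*

*(c) We have $\operatorname{Var}(\hat\psi^{\rm ideal}\mid\mathcal W)=\tau^2\|\gamma(t^*)\|^2=O_P(1/n)$ and $\operatorname{Var}(\hat\psi^{\rm ideal})=O(1/n)$.*

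*(d) If $\hat\Sigma_X\to^p\Sigma_X$ and $\hat\Sigma_\nu\to^p\Sigma_\nu$, then $\hat\psi^{\rm adj}-\psi_0^1\to^p0$.*

The proof also shows that the ideal and adjusted problems are feasible with probability tending to one. Thus (d) holds under any convention for infeasible samples. Since $\mathcal W$ determines whether the ideal problem is feasible, (b) and (c) also hold if we simply condition on feasibility.

## 5. Discussion

### 5.1 Methodological considerations

Besides being shorter, the proof avoids three places where the original argument needs further work.

First, RHC deduce that the conditional variance has expectation $O(1/n)$ from its being bounded and $O_P(1/n)$. This inference fails in general, as the indicator of an event of probability $n^{-1/2}$ shows. We bound the expectation directly.

Second, they use that $\hat f(W_i)-f(W_i)\to0$ uniformly in $i$. Because $\max_i\|W_i\|$ diverges, consistency of $\hat\kappa$ alone does not give this. We need only the convergence of the single vector $\hat t-t^*$.

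Third, they treat the adjusted weights as fixed given the observed covariates, and reuse an argument for independent blocks. However, all blocks share $\hat f$, and $\hat f$ may depend on the measurement errors when it is estimated from the same survey. Our comparison of $\gamma(\hat t)$ with $\gamma(t^*)$ is deterministic, so neither dependence matters.

### 5.2 Limitations

Our constants deteriorate quickly with the dimension and with the distance from the target to the treated mean, and we do not obtain a sharp rate for $\hat\psi^{\rm adj}$. As in RHC, the theorem concerns exact balance, gaussian covariates and a linear outcome. We do not revisit their other propositions or their empirical findings.

## 6. Conclusion

Regression-calibrated SBW is ordinary SBW with a shifted target. The optimality conditions show that the weights are small and change little with the target, and these two facts give the variance bound and consistency.

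## Appendix A: Proofs

We first state the deterministic proposition, and then prove it and the theorem.

### A.1 Properties of SBW

Given $R>0$, define the $2^q$ *corners*

$$
C_s=\{w\in\mathbb R^q:\ s_jw_j\ge R+1\text{ for all }j\},\qquad s\in\{-1,1\}^q .
$$

Proposition 1 says that if every corner is well populated, then the weights are small and stable for all targets in the cube between the corners.

**Proposition 1.** *Suppose that each corner contains $W_i$ for at least $N>0$ indices $i$. Then (1) is feasible for every target in $[-R,R]^q$, and any two such targets satisfy*

$$
\|\gamma(t)\|^2\le\frac1N,\qquad \|\gamma(t)-\gamma(t')\|^2\le\frac{2\|t-t'\|_\infty}{N}.
$$

### A.2 Proofs

*Proof of Proposition 1.* For any $b\in\mathbb R^q$, a corner whose signs match those of $b$ shows that

$$
b^\top(W_i-t)\ge\|b\|_1\quad\text{for at least }N\text{ indices }i. \tag{3}
$$

Hence no hyperplane strictly separates $t$ from the $W_i$. So $t$ is in their convex hull, and (1) is feasible.

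Write $\gamma=\gamma(t)$ and $\gamma'=\gamma(t')$. Because the constraints are affine, the minimizer of $\frac12\|\gamma\|^2$ satisfies the Karush–Kuhn–Tucker conditions (Boyd and Vandenberghe (2004), Sections 5.2.3 and 5.5.3). That is, there are $a\in\mathbb R$ and $b\in\mathbb R^q$ such that

$$
\gamma_i\ge a+b^\top(W_i-t)\quad\text{for all }i,\text{ with equality if }\gamma_i>0 .
$$

Sum this inequality with weights $\gamma_i$, then with weights $\gamma_i'$, and then over the indices in (3). The three results are

$$
\|\gamma\|^2=a,\qquad \gamma^\top\gamma'\ge a+b^\top(t'-t),\qquad 1\ge N(a+\|b\|_1),
$$

where the third uses $a\ge0$ from the first. The first and third give $\|\gamma\|^2\le1/N$ and $\|b\|_1\le1/N$. The first and second then give

$$
\gamma^\top(\gamma-\gamma')\le b^\top(t-t')\le\|t-t'\|_\infty/N .
$$

Adding the corresponding bound with $t$ and $t'$ exchanged finishes the proof. ∎

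*Proof of Theorem 1.* The vector $X_i-f(W_i)$ has mean zero and covariance $\Sigma_X-\Sigma_X\Sigma_W^{-1}\Sigma_X$, and its covariance with $W_i$ is $\Sigma_X-\kappa^\top\Sigma_W=0$. By joint normality, the $Y_i$ are therefore independent $N(\alpha+f(W_i)^\top\beta,\ \tau^2)$ variables given $\mathcal W$. So if $\gamma$ is a function of $\mathcal W$ with $\sum_i\gamma_i=1$ and $\sum_i\gamma_iW_i=t$, then

$$
\gamma^\top Y-\psi_0^1\ \big|\ \mathcal W\ \sim\ N\big((f(t)-\bar X_0)^\top\beta,\ \tau^2\|\gamma\|^2\big). \tag{4}
$$

To take expectations when the OLS weights are used, we need two classical moment bounds, recalled after the proof:

$$
\mathbb E\|\lambda(t)\|<\infty\ \text{ for }t\in\{\bar W_0,t^*\},\qquad \mathbb E\|\lambda(t^*)\|^2=O(1/n). \tag{5}
$$

(a) Both estimators satisfy (4) with $t=\bar W_0$. Their common conditional bias $(f(\bar W_0)-\bar X_0)^\top\beta$ has expectation $(f(\bar X_0)-\bar X_0)^\top\beta=(\bar X_0-\upsilon)^\top(\kappa-I_q)\beta$.

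(b) The mean in (4) is zero when $t=t^*$.

(c) The conditional variance is given by (4), and by (b) the unconditional variance is its expectation. By Markov's inequality, both rates follow once $\mathbb E\|\gamma(t^*)\|^2=O(1/n)$.

Fix $R$ with $\|t^*\|_\infty\le R-1$ for all $n$. Since $\Sigma_W$ is positive definite, $p=\min_s\mathbb P(W_1\in C_s)$ is positive. Let $G$ be the event that every corner contains at least $np/2$ of the $W_i$. Chebyshev's inequality for the $2^q$ binomial counts gives $\mathbb P(G^c)\le2^{q+2}/(np)$. On $G$, Proposition 1 applies with $N=np/2$. Off $G$, the vector $\gamma(t^*)$ is either a probability vector or $\lambda(t^*)$. Hence

$$
\mathbb E\|\gamma(t^*)\|^2\le\frac2{np}+\mathbb P(G^c)+\mathbb E\|\lambda(t^*)\|^2=O(1/n).
$$

(d) We have $\hat\kappa\to^p\kappa$, $\bar W_1\to^p\upsilon$ and $\bar W_0-\bar X_0\to^p0$. As $\kappa$ is invertible and $\bar X_0$ is bounded, (2) gives $\hat t-t^*\to^p0$. So with probability tending to one, $G$ holds and $\hat t\in[-R,R]^q$. In that case Cauchy–Schwarz and Proposition 1 give

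$$
(\hat\psi^{\rm adj}-\hat\psi^{\rm ideal})^2\le\|\gamma(\hat t)-\gamma(t^*)\|^2\,\|Y\|^2\le\frac4p\,\|\hat t-t^*\|_\infty\,\frac{\|Y\|^2}{n}.
$$

The right side tends to zero in probability, because $\|Y\|^2/n\to^p\mathbb EY_1^2<\infty$. Finally, $\hat\psi^{\rm ideal}-\psi_0^1\to^p0$ by (b) and (c). ∎

*Proof of (5).* Put $d=t-\bar W_1$, so that $\|\lambda(t)\|^2=1/n+d^\top S^{-1}d$. The matrix $S$ is Wishart with $n-1$ degrees of freedom and scale $\Sigma_W$, and $d$ is independent of $S$ and almost surely nonzero. For such a pair, $d^\top S^{-1}d=d^\top\Sigma_W^{-1}d/V$ with $V\sim\chi^2_{n-q}$ independent of $d$ (Muirhead (1982), Theorem 3.2.12). Now $\mathbb E\|d\|^2$ is bounded, $\mathbb EV^{-1/2}<\infty$ for $n\ge q+2$, and $\mathbb EV^{-1}=1/(n-q-2)$ for $n>q+2$. ∎

## Appendix B: Additional Results

**Remark 1 (OLS with non-gaussian covariates).** In place of gaussian $X_i$, suppose that their empirical covariance converges in probability to $S_X$, with $S_X+\Sigma_\nu$ invertible. Let $\bar X_1$ and $\bar\nu_1$ be the treated means of $X_i$ and $\nu_i$. Given the $X_i$, each entry of $n^{-1}\sum_i(X_i-\bar X_1)\nu_i^\top$ has mean zero and variance $O_P(1/n)$. The empirical covariances of $W$ with $W$ and of $W$ with $Y$ therefore tend to $S_X+\Sigma_\nu$ and $S_X\beta$. So the OLS slope satisfies $\hat\beta\to^p\check\kappa\beta$, where $\check\kappa=(S_X+\Sigma_\nu)^{-1}S_X$. In the identity

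$$
\hat\psi^{\rm ols}-\psi_0^1=(\bar X_0-\bar X_1)^\top(\hat\beta-\beta)+(\bar W_0-\bar X_0-\bar\nu_1)^\top\hat\beta,
$$

the last term is $o_P(1)$. Thus the bias formula in (a) holds asymptotically for OLS, with $(\bar X_1,\check\kappa)$ in place of $(\upsilon,\kappa)$. This is the classical attenuation calculation, as in RHC.

**Remark 2 (singular $\Sigma_X$).** Suppose that only $\Sigma_W$ is invertible. Equation (4) and part (a) are unaffected. The ideal problem is never feasible unless $\bar X_0$ lies in the affine space $\upsilon+\operatorname{range}(\Sigma_X)$. If it does, the $f(W_i)$ are nondegenerate gaussian vectors in that space, and (b) and (c) follow by defining the weights and applying Proposition 1 in coordinates on it.

Part (d), however, can fail. Take $q=2$, $n_0=n$, $\upsilon=\bar X_0=0$, $\beta=(1,0)^\top$, and

$$
\Sigma_\nu=\hat\Sigma_\nu=I_2,\qquad \Sigma_X=\operatorname{diag}(1,0),\qquad \hat\Sigma_X=\operatorname{diag}(1,\eta).
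$$

At $\eta=n^{-1/4}$ we have $\hat t\to^p0$, so $\hat t$ is in the convex hull of the $W_i$ with probability tending to one. As $\eta\downarrow0$, almost surely $\|\hat t\|\to\infty$. Hence, with probability tending to one, some $\eta\le n^{-1/4}$ determined by $\mathcal W$ puts $\hat t$ on the boundary of the hull. This choice of $\hat\Sigma_X$ is consistent, but it leaves at most two nonzero weights. By (4), the error is then conditionally normal with variance at least $\tau^2/2=1/4$.

**Remark 3 (outcome errors).** RHC's main text adds unit-level errors and state-level random effects to the outcomes. Suppose these have mean zero and bounded variances, and are independent of each other, the covariates and the covariate errors. Let each state contain at most $L$ units. The conditional mean in (4) is unchanged, the conditional variance is at most a constant times $L\|\gamma\|^2$, and $\|Y\|^2/n=O_P(1)$. The same proof gives (a) and (b), a variance of $O(L/n)$ in (c), and (d) whenever $L=o(n)$.
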